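\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\SAYS}{\mathsf{says}}
\newcommand{\says}{\mathrel{\mathsf{says}}}
\newcommand{\on}{\mathrel{\mathsf{on}}}
\newcommand{\sfor}{\Rrightarrow}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\grp}[2]{\{#1 : #2\}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\virt}[1]{\langle #1\rangle}
\newcommand{\view}{\mathit{view}}
\newcommand{\ub}{\mathit{ub}}
\newcommand{\NALo}{\ensuremath{\mathrm{NAL}_0}}
\newcommand{\NALi}{\ensuremath{\mathrm{NAL}_1}}
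\newcommand{\NALu}{\ensuremath{\mathrm{NAL}_1{+}\mathrm{Unit}}}
\newcommand{\F}{\ensuremath{\mathrm{F}}}
\newcommand{\FU}{\ensuremath{\mathrm{F}{+}\mathrm{Unit}}}

\begin{document}

\title{Nexus Authorization Logic (NAL): \\ Group Principals Simulate Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirsch and Clarkson [2012] revised Nexus Authorization Logic to remove the
axiom Unit and second-order quantification. We show that group principals
bring back much of both. From hypotheses without restricted delegation, in
which $\SAYS$ occurs only positively and outside groups, the revised logic
derives exactly the same delegations with Unit as without it. If the query is
also group-free and its quantifiers are guarded, then allowing groups in proofs
is equivalent to allowing Unit instead. That equivalence is unprovable in
second-order arithmetic. For guarded policies, the second-order logic with Unit
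satisfies noninterference against principals that the policy does not name,
whereas the revised logic does not. Reading groups as abbreviations restores
this guarantee without Unit.
\end{abstract}

\section{Introduction}

An authorization logic lets a distributed system decide a request by checking
a proof built from the statements of principals. Nexus Authorization Logic
(NAL), due to Schneider, Walsh and Sirer~\cite{SWS11}, adds to Abadi's
CDD~\cite{Abadi07} first-order state, subprincipals, and \emph{group
principals} $\grp{x}{\phi}$, whose members are described by an arbitrary
formula.

Hirsch and Clarkson~\cite{HC12} revised NAL in two ways. They replaced
second-order quantification by a primitive delegation connective. They also
blocked the derivation of \emph{Unit}, $\phi\imp\tau\says\phi$, because state
in a distributed system is local. Under Unit, a principal with one mistaken
belief says $\false$, and then everyone speaks for it. Their soundness proof
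needed an assumption about groups that they left open, and their later logic
FOCAL~\cite{HC13} omits groups.

We ask what the revision achieves when groups are present. As in~\cite{HC12},
\NALi{} is the revised logic and \NALo{} is the original, which we present by
undoing the two changes. We write \F{} for the group-free part of \NALi. The
results use two notions defined in section~\ref{sec:syntax}. In a
\emph{delegation query}, $\SAYS$ occurs only positively in the hypotheses and
never inside a group, and there is no restricted delegation. In a
\emph{guarded} formula, quantifiers and groups range over named relations,
groups are used only as principals, and again there is no restricted
delegation.
\begin{itemize}
\item \NALi{} and \NALu{} derive the same delegation queries. On guarded,
group-free delegation queries, \NALi, \FU{} and \NALo{} all coincide
(theorem~\ref{thm:main}). On those queries, adding groups to \F{} has exactly
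the effect of adding Unit.
\item In \NALo, statements by a principal that a guarded formula does not name
never help to derive that formula. In \NALi{} they can
(theorem~\ref{thm:ni}). The property is recovered without Unit if groups are
read as abbreviations in \F{} (theorem~\ref{thm:repair}).
\item Groups retain second-order strength. The cost of trading them for Unit in
a proof is not bounded by any provably recursive function of second-order
arithmetic (theorem~\ref{thm:length}).
\end{itemize}

The closest earlier result is due to Garg and Abadi~\cite{GA08}, who proved,
for a propositional logic with Unit, that the usual delegation axioms are
complete for the second-order definition of delegation. Our
theorem~\ref{thm:cons} extends this to first-order quantifiers and
impredicative groups. Abadi~\cite{Abadi08} showed that innocuous axioms for
$\SAYS$ can combine with classical logic to give an unwanted \emph{Escalation}
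principle. We find that groups produce a relative of Escalation constructively
and without Unit. Noninterference theorems are known for several authorization
logics~\cite{GP06,Abadi07,FLAFOL}. They treat finer forms of influence than
ours, but those logics lack groups defined by formulas.

We assume some acquaintance with intuitionistic predicate logic and its
Heyting-valued models~\cite{TvD88}. Section~\ref{sec:length} also uses standard
facts about arithmetic~\cite{HP93,Simpson09}.

\section{Syntax}
\label{sec:syntax}

The terms and formulas of \NALi{} are as follows:
\begin{align*}
\tau,\sigma,\rho ::={}& x \mid f(\vec\tau) \mid \tau.\sigma \mid \grp{x}{\phi}\\
\phi,\psi ::={}& \true \mid \false \mid r(\vec\tau) \mid \sigma=\tau \mid
 \phi\wedge\psi \mid \phi\vee\psi \mid \phi\imp\psi \mid \forall x\,\phi \mid
 \exists x\,\phi\\
 &\mid \tau\says\phi \mid \sigma\sfor\tau \mid \sigma\sfor\tau\on(x:\phi).
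\end{align*}
Term $\tau.\sigma$ is a subprincipal of $\tau$. The last two formulas are
delegation (``$\sigma$ speaks for $\tau$'') and restricted delegation. Both
$\SAYS$ and $\sfor$ bind more tightly than the binary connectives, $\imp$
associates to the right, and $\neg\phi$ means $\phi\imp\false$. Bound variables
are renamed freely. A \emph{name} is a term that contains no group.

\paragraph*{Delegation queries.}
An occurrence in a formula is \emph{positive} if it lies in the antecedents of
an even number of implications, and \emph{negative} otherwise. A
\emph{delegation query} is a sequent $\Gamma\vdash\phi$, with $\Gamma$ finite,
such that
\begin{itemize}
\item $\SAYS$ occurs only positively in $\Gamma$, and does not occur in $\phi$
or inside any group term; and
\item restricted delegation does not occur.
\end{itemize}
Typically $\phi$ is $A\sfor B$, and $\Gamma$ contains facts about state together
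with credentials such as $B\says\forall x\,(\mathit{admin}(x)\imp x\sfor B)$.
Credentials may be nested.

\paragraph*{Guarded formulas.}
A \emph{guard} for variables $\vec x$ is an atom $r(\vec\nu)$ whose arguments
are names and in which every variable of $\vec x$ occurs. Let $\nu$ range over
names, and let $\alpha$ be a guard for the variables being bound. The
\emph{guarded formulas} $\theta$ and \emph{guarded principals} $\gamma$ are
\begin{align*}
\theta ::={}& \true\mid\false\mid r(\vec\nu)\mid \nu=\nu'\mid
 \theta\wedge\theta'\mid\theta\vee\theta'\mid\theta\imp\theta'\\
 &\mid\forall\vec x\,(\alpha\imp\theta)\mid\exists\vec x\,(\alpha\wedge\theta)
 \mid\gamma\says\theta\mid\gamma\sfor\gamma'\\
\gamma ::={}& \nu\mid\grp{x}{\alpha\wedge\theta}.
\end{align*}
A sequent is guarded if its formulas are. Guarded formulas may quantify over
all employees or all files, but not over all conceivable principals. There is
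no condition on polarity, and any formula of ordinary predicate logic becomes
guarded when relativized to a unary relation.

\section{Proof Systems}
\label{sec:systems}

We use a Hilbert-style presentation, in which $\Gamma\vdash\phi$ means
$\vdash\bigwedge\Gamma\imp\phi$. System \NALi{} consists of intuitionistic
predicate logic over all terms, axioms making $=$ an equivalence that is
respected by the symbols $f$ and $r$, and figure~\ref{fig:axioms}. The first
$\SAYS$ rule of~\cite{HC12} amounts to Nec and K. Given that rule, the other two
amount to 4 and C4.

\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{ll}
\text{Nec} & \text{from }\vdash\phi\text{ infer }\vdash\tau\says\phi\\
\text{K} & \tau\says(\phi\imp\psi)\imp\tau\says\phi\imp\tau\says\psi\\
\text{4} & \tau\says\phi\imp\tau\says(\tau\says\phi)\\
\text{C4} & \tau\says(\tau\says\phi)\imp\tau\says\phi\\
\text{Refl} & \tau\sfor\tau\\
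\text{Trans} & (\sigma\sfor\tau)\imp(\tau\sfor\rho)\imp(\sigma\sfor\rho)\\
\text{Del} & (\sigma\sfor\tau)\imp\sigma\says\phi\imp\tau\says\phi\\
\text{Hand-off} & \tau\says(\sigma\sfor\tau)\imp(\sigma\sfor\tau)\\
\text{Sub} & \tau\sfor\tau.\sigma\\
\text{Member} & \phi[\tau/x]\imp(\tau\sfor\grp{x}{\phi})\\
\text{Least} & \forall x\,(\phi\imp x\sfor\tau)\imp(\grp{x}{\phi}\sfor\tau),
 \quad x\text{ not free in }\tau
\end{array}
\]
\caption{Axioms of \NALi. Restricted delegation on $(x:\phi)$ has its own copies
of Refl, Trans and Hand-off, and a copy of Del for the instances
$\phi[\rho/x]$.}
\label{fig:axioms}
\end{figure}

One correction is built in. The rule of~\cite{HC12} that corresponds to Least is
printed without the condition that $x$ not be free in the hypotheses. Read
literally, it gives $x\sfor B\vdash\grp{x}{\true}\sfor B$. Generalizing $x$ and
instantiating it to $B$ then shows that everyone speaks for $B$. Least is the
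rule with the usual eigenvariable condition restored.

We compare \NALi{} with four other systems. System \F{} is \NALi{} over the
language without group terms. Systems \FU{} and \NALu{} add the schema
\[ \phi\imp\tau\says\phi. \tag{Unit} \]
Finally, \NALo{} extends \NALu{} with propositional variables, a universal
quantifier over them that can be instantiated by any formula, and the
definitions
\begin{align}
(\sigma\sfor\tau)&\eqv\forall X\,(\sigma\says X\imp\tau\says X),\label{eq:def1}\\
(\sigma\sfor\tau\on(x:\phi))&\eqv\forall x\,(\sigma\says\phi\imp\tau\says\phi),
\label{eq:def2}
\end{align}
where the quantified variable is not free in $\sigma$ or $\tau$. This is our
rendering of the logic of~\cite{SWS11} in the present syntax. Every system with
Unit derives, by K and C4,
\[ (\phi\imp\tau\says\psi)\imp\tau\says\phi\imp\tau\says\psi. \tag{Bind} \]
The next lemma collects facts familiar from CDD~\cite{Abadi07}.

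\begin{lemma}\label{lem:monad}
Over intuitionistic logic, Unit and Bind imply Nec, K, 4 and C4. Together with
\eqref{eq:def1} they imply Refl, Trans, Del and Hand-off. Together with
\eqref{eq:def2} they imply the restricted versions of those four axioms.
\end{lemma}
\begin{proof}
Nec and 4 follow from Unit, C4 from Bind, and K from Unit and two uses of Bind.
Refl, Trans and Del are immediate from either definition. For Hand-off, assume
$\tau\says(\sigma\sfor\tau)$ and $\sigma\says X$. The latter gives
$(\sigma\sfor\tau)\imp\tau\says X$, so Bind gives $\tau\says X$. The restricted
case is the same with $\phi$ in place of $X$.
\end{proof}

Unit is not derivable in \NALi, as section~\ref{sec:semantics} confirms. But a
group can package a condition as a principal, and Hand-off then carries that
condition across $\SAYS$.

\begin{lemma}[Takeover]\label{lem:takeover}
\NALi{} derives
$\tau\says\phi\imp(\phi\imp\sigma\sfor\tau)\imp(\sigma\sfor\tau)$.
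\end{lemma}
\begin{proof}
Let $\psi$ be $\phi\imp\sigma\sfor\tau$, and let
$G=\grp{z}{z\sfor\sigma\wedge\psi}$ with $z$ fresh. Then
\begin{equation}\label{eq:cond}
\vdash(G\sfor\tau)\eqv(\psi\imp\sigma\sfor\tau).
\end{equation}
From left to right, $\psi$ gives $\sigma\sfor G$ by Refl and Member, and Trans
applies. From right to left, use Trans and Least. Since $\phi$ implies the right
side of \eqref{eq:cond}, we have $\vdash\phi\imp G\sfor\tau$ with no hypotheses.
By Nec and K, $\tau\says\phi$ implies $\tau\says(G\sfor\tau)$. Hand-off gives
$G\sfor\tau$, and \eqref{eq:cond} finishes the proof.
\end{proof}

\begin{example}\label{ex:stale}
Let the nullary relation $Z$ mean that a register is zero. Server $B$ holds a
stale reading, so $B\says Z$ although $\neg Z$. For any principal $E$, the
formula $Z\imp E\sfor B$ then holds vacuously. By lemma~\ref{lem:takeover},
\[ \neg Z,\ B\says Z\ \vdash\ E\sfor B. \]
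The hypotheses mention neither $E$ nor any group. The attacker introduces the
group in its proof.
\end{example}

If Excluded Middle is added and $\sigma\says\false$, the lemma yields
$\tau\says\phi\imp\phi\vee\tau\says\false$, which is
Escalation~\cite{Abadi08}. Constructively, it suggests a second modality that
is defined from delegation alone. With $x$ and $y$ fresh, put
\[
\virt{\tau}\phi\ :=\ \forall x\,\forall y\,
 \bigl((\tau\sfor y)\imp(\phi\imp x\sfor y)\imp(x\sfor y)\bigr).
\]
Let $(\cdot)^*$ be the translation of terms and formulas that commutes with
every constructor, including groups, except that
\[
(\tau\says\phi)^*=\virt{\tau^*}\phi^*,\qquad
(\sigma\sfor\tau\on(x:\phi))^*=
 \forall x\,(\virt{\sigma^*}\phi^*\imp\virt{\tau^*}\phi^*).
\]

\begin{theorem}[Simulation]\label{thm:sim}
If \NALu{} derives $\phi$, then \NALi{} derives $\phi^*$. Moreover, \NALi{}
derives $\tau\says\psi\imp\virt{\tau}\psi$ for all $\tau$ and $\psi$.
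\end{theorem}
\begin{proof}
Clearly $\phi\imp\virt{\tau}\phi$. For Bind, assume $\phi\imp\virt{\tau}\psi$
and $\virt{\tau}\phi$, and take $x,y$ with $\tau\sfor y$ and
$\psi\imp x\sfor y$. The first assumption gives $\phi\imp x\sfor y$, so the
second gives $x\sfor y$. By lemma~\ref{lem:monad}, the translations of Nec, K,
4, C4 and the restricted delegation axioms hold. The translation of Del follows
from Trans. For Hand-off, instantiate $\virt{\tau}(\sigma\sfor\tau)$ with
$x:=\sigma$ and $y:=\tau$. Because the translation commutes with substitution,
it maps every remaining axiom or rule to an instance of itself.

For the second claim, $\tau\says\psi$ and $\tau\sfor y$ give $y\says\psi$ by
Del. Now apply lemma~\ref{lem:takeover}.
\end{proof}

\section{Semantics}
\label{sec:semantics}

Theorem~\ref{thm:sim} bounds the power of groups from below. An upper bound
needs a model. We first explain why the models of~\cite{HC12} do not serve, and
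then build one in stages.

\paragraph*{Two small models.}
In~\cite{HC12}, a group denotes at each world the join of its members there. The
assumption left open is that this denotation does not change along
accessibility relations. Take two worlds $w,w'$, a discrete constructive order,
and individuals $\bot<\top$, both of them principals. Give $\bot$ the
accessibility relation $\{(w,w'),(w',w')\}$ and $\top$ the empty one. Interpret
$p.d$ as $p$, and let $Z$ hold at $w'$ only. Both relations are transitive and
dense, so this is a NAL model in the sense of~\cite{HC12}. The group $\grp{x}{Z}$
denotes $\bot$ at $w$ and $\top$ at $w'$, so the assumption fails. Soundness
itself fails too: with $B=\bot$ and $E=\top$, the sequent of
example~\ref{ex:stale} is false at $w$. That sequent contains no group, so no
other interpretation of groups can rescue this model.

Now delete $\top$, let every term denote $\bot$, and make all equalities and
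delegations true. Call the resulting classical Kripke model $K$. It validates
\NALi. At $w$, both $\neg Z$ and $B\says Z$ hold, while $B\says\neg Z$ and
$B\says\false$ fail. In particular, \NALi{} does not derive Unit.

Hand-off is not the only obstacle. In the models of~\cite{HC12}, an empty group
denotes $\bot$, which is intended to believe only tautologies. If $\bot$
nowhere says a sentence $\chi$, then the following schema is valid.

\begin{proposition}
Fix a sentence $\chi$, and add to \NALi{} the axiom schema
$\grp{x}{\psi}\says\chi\imp\exists x\,\psi$. Then
$\tau\says\chi\imp\phi\imp\tau\says\phi$ is derivable for all $\tau$ and $\phi$,
without Hand-off.
\end{proposition}
\begin{proof}
Let $G=\grp{z}{z\sfor\tau\wedge\phi}$ with $z$ fresh. Then $G\sfor\tau$,
$\phi\imp\tau\sfor G$, and $G\says\chi\imp\phi$ are theorems. Assume
$\tau\says\chi$ and $\phi$. We get $G\says\chi$ by Del, $G\says(G\says\chi)$ by
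4, $G\says\phi$ by Nec and K, and $\tau\says\phi$ by Del.
\end{proof}

\paragraph*{Degrees.}
We turn to the main construction. Let $L$ be either \FU{} or \NALu, and let $T$
be its set of terms. Write $[\phi]$ for the class of $\phi$ in the Lindenbaum
algebra of $L$. As usual, $[\forall x\,\phi]=\bigwedge_{t\in T}[\phi[t/x]]$, and
dually for $\exists$. Let $\Omega$ be the Dedekind--MacNeille completion of that
algebra. It is a complete Heyting algebra, and the embedding into it preserves
the Heyting operations and all existing meets and
joins~\cite[chapter~13]{TvD88}. We write $\to$ for Heyting implication.

A \emph{nucleus}~\cite{Johnstone82} is a map $J$ satisfying the algebraic forms
of Unit and Bind: $a\le Ja$ and $(a\to Jb)\wedge Ja\le Jb$. Its fixed points are
closed under arbitrary meets and under $c\mapsto(a\to c)$. Each map
$a\mapsto(a\to c)\to c$ is a nucleus, and so is any pointwise meet of nuclei.
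Hence, for $t\in T$,
\[
J_t\,a=\bigwedge_{\psi}\bigl((a\to[t\says\psi])\to[t\says\psi]\bigr)
\]
is a nucleus on $\Omega$. It satisfies $J_t[\phi]=[t\says\phi]$: for $\le$, take
$\psi=\phi$ and use Unit, and for $\ge$, use Bind. By Hand-off, $J_t$ therefore
fixes every $[s\sfor t]$.

\paragraph*{Worlds and truth values.}
Let $W=\mathbb N\times T$, partially ordered by $(i,s)<(j,t)$ iff $i<j$. For
$w=(i,t)$, call $t_w=t$ the \emph{label} of $w$, and put $J_w=J_t$. Every label
occurs above every world. The \emph{truth values} are the monotone maps
$W\to\Omega$. They form a complete Heyting algebra $V$, with pointwise meets and
joins and with
\[ (u\to u')(w)=\bigwedge_{w'\ge w}\bigl(u(w')\to u'(w')\bigr). \]
We identify $\Omega$ with the constant maps. This respects all the operations.

\paragraph*{Views.}
A \emph{view} is a map $p:W\to\Omega$, not necessarily monotone, such that $J_w$
fixes $p(w)$ for every $w$. Think of $p(w)$ as the degree to which a principal
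considers $w$ possible. For views $p,q$ and $u\in V$, define truth values
\[
(S_p\,u)(w)=\bigwedge_{w'\ge w}\bigl(p(w')\to J_{w'}u(w')\bigr),\qquad
(p\sqsubseteq q)(w)=\bigwedge_{w'\ge w}\bigl(q(w')\to p(w')\bigr).
\]
The \emph{join} of a family $(u_i,p_i)_{i\in I}$ of truth values and views is the
view
\[ g(w)=\bigwedge_{i\in I}\bigl(u_i(w)\to p_i(w)\bigr). \]
Treating a principal as a set of worlds, and using an acyclic order to validate
\eqref{eq:def1}, are ideas of Garg and Abadi~\cite{GA08}. Here the degrees and
nuclei retain the first-order theory $L$, while the set of all views supplies
the groups.

\begin{lemma}\label{lem:views}
Let $p,q$ be views, let $u\in V$, and let $g$ be the join of $(u_i,p_i)_{i\in I}$.
\begin{enumerate}
\item[(a)] $S_p$ is a nucleus on $V$.
\item[(b)] $(p\sqsubseteq q)=\bigwedge_{u'\in V}(S_p\,u'\to S_q\,u')$.
\item[(c)] $(g\sqsubseteq q)=\bigwedge_{i\in I}(u_i\to(p_i\sqsubseteq q))$.
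\item[(d)] $S_p\,u=\bigwedge_{q_1,q_2}\bigl((p\sqsubseteq q_2)\to
 (u\to(q_1\sqsubseteq q_2))\to(q_1\sqsubseteq q_2)\bigr)$, where $q_1,q_2$ range
 over all views.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Monotonicity of $u$ gives $u\le S_pu$. For Bind, fix $w\le w'$ and let
$a=(u\to S_pu')(w)\wedge(S_pu)(w)\wedge p(w')$. Then $a\le J_{w'}u(w')$. Also
$a\wedge u(w')\le(S_pu')(w')\wedge p(w')\le J_{w'}u'(w')$. Since $J_{w'}$ is a
nucleus, $a\le J_{w'}u'(w')$, as required.

(b) The inequality $\le$ is immediate. Let $m$ be the right side, and fix $w$.
Let $u'$ have value $p(w)$ at $w$, value $1$ strictly above $w$, and value $0$
elsewhere. It is monotone. We have $(S_pu')(w)=1$ and, because $J_w$ fixes
$p(w)$, also $(S_qu')(w)=q(w)\to p(w)$. So $m(w)\le q(w)\to p(w)$ for every $w$.
As $m$ is monotone, $m\le(p\sqsubseteq q)$.

(c) At $w$, the left side is the meet of $(u_i(w')\wedge q(w'))\to p_i(w')$ over
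all $i$ and $w'\ge w$. The right side is the meet of
$(u_i(w'')\wedge q(w'))\to p_i(w')$ over all $i$ and $w\le w''\le w'$. These
agree because $u_i$ is monotone.

(d) By (a) and (b), $S_pu$, $p\sqsubseteq q_2$ and $u\to(q_1\sqsubseteq q_2)$
together entail $S_{q_2}(q_1\sqsubseteq q_2)$. That entails $q_1\sqsubseteq q_2$,
by the argument for Hand-off in lemma~\ref{lem:monad}. This proves $\le$. Let
$m$ be the right side, and fix $w$. Take $q_2=p$, and let $q_1$ have value
$J_wu(w)$ at $w$ and $1$ elsewhere. Then $q_1\sqsubseteq p$ has value
$p(w)\to J_wu(w)$ at $w$ and value $1$ strictly above $w$. So
$(u\to(q_1\sqsubseteq p))(w)=1$, and therefore $m(w)\le p(w)\to J_wu(w)$.
Monotonicity of $m$ gives $m\le S_pu$.
\end{proof}

\paragraph*{Individuals.}
The domain $D$ is the disjoint union of $T$ and the set of views. Call the
elements of $T$ \emph{old} and the views \emph{new}. Every individual has a
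view. For new $p$ it is $\view(p)=p$, and for old $s$ it is
\[ \view(s)(w)=[s\sfor t_w]. \]
Let $e$ be the new individual $w\mapsto J_w0$. It is compromised: $S_e0=1$.

On old arguments, $f$ and the subprincipal operation build the corresponding
terms, and $r$ and $=$ have the values $[r(\vec t)]$ and $[s=t]$. If some
argument is new, then
\begin{itemize}
\item $f(\vec d)$ is $e$, and $d.d'$ is the new individual $\view(d)$;
\item $r(\vec d)$ has value $0$; and
\item $d=d'$ has value $1$ if $d$ and $d'$ are identical, and $0$ otherwise.
\end{itemize}

\paragraph*{NAL semantics.}
A valuation $v$ maps individual variables into $D$ and propositional variables
into $V$. We define $\sem{\tau}v\in D$ and $\sem{\phi}v\in V$ for the language of
\NALo{} by simultaneous recursion. Connectives are interpreted by the operations
of $V$, and quantifiers by meets and joins indexed by $D$ or $V$. Restricted
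delegation is interpreted by the right side of \eqref{eq:def2}. The other
clauses are
\begin{align*}
\sem{\tau\says\phi}v&=S_{\view(\sem{\tau}v)}(\sem{\phi}v),\\
\sem{\sigma\sfor\tau}v&=\bigl(\view(\sem{\sigma}v)\sqsubseteq\view(\sem{\tau}v)\bigr),\\
\sem{\grp{x}{\phi}}v&=\text{the join of }
 \bigl(\sem{\phi}v[d/x],\ \view(d)\bigr)_{d\in D}.
\end{align*}
The denotation of a term does not depend on a world. The usual substitution
lemmas, for both kinds of variable, follow by induction.

\section{Soundness}

For $s,t\in T$ and any formula $\phi$ of $L$, we have
\begin{equation}\label{eq:old}
(\view(s)\sqsubseteq\view(t))=[s\sfor t],\qquad S_{\view(s)}[\phi]=[s\says\phi].
\end{equation}
Indeed, all labels occur above every world, so the left sides are constantly
$\bigwedge_{t'}([t\sfor t']\to[s\sfor t'])$ and
$\bigwedge_{t'}([s\sfor t']\to[t'\says\phi])$. Trans and Del give $\ge$. Taking
$t'=t$ and $t'=s$, respectively, gives $\le$.

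\begin{lemma}[Soundness]\label{lem:sound}
If \NALo{} derives $\phi$, then $\sem{\phi}v=1$ for every $v$.
\end{lemma}
\begin{proof}
The intuitionistic axioms and rules hold because $V$ is a complete Heyting
algebra. Unit, Bind and \eqref{eq:def1} hold by lemma~\ref{lem:views}(a,b), and
\eqref{eq:def2} holds by definition. Lemma~\ref{lem:monad} then covers the
axioms for $\SAYS$ and both delegations. Least follows from
lemma~\ref{lem:views}(c), and Member follows from the same equation with $q=g$.
Sub holds for old arguments by \eqref{eq:old}, and otherwise $d.d'$ has the same
view as $d$.

For equality, note that $d=d'$ has a nonzero value only if both individuals are
old or both are the same new individual. Instances of the equality axioms with
only old individuals hold in $L$. In any other instance, either a premise has
value $0$, or the conclusion equates a new individual with itself.
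\end{proof}

A valuation $v$ whose individual values are all old is also a substitution. We
write $\theta v$ for its effect on $\theta$.

\begin{lemma}\label{lem:truth}
Let $v$ have only old individual values. For every guarded formula $\theta$ and
guarded principal $\gamma$ of $L$, we have $\sem{\theta}v=[\theta v]$ and
$\view(\sem{\gamma}v)=\view(\gamma v)$.
\end{lemma}
\begin{proof}
By simultaneous induction. A name $\nu$ evaluates to $\nu v$, which settles names
and atoms. The connectives are preserved by the embeddings into $\Omega$ and $V$.
The cases of $\SAYS$ and $\sfor$ follow from \eqref{eq:old}.

A name has a new value as soon as one of its variables does. So a guard for
$\vec x$ has value $0$ unless all of $\vec x$ have old values. The meet or join
for a guarded quantifier therefore reduces to one indexed by tuples from $T$,
which is how the Lindenbaum algebra computes it. For the same reason, if
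$\gamma=\grp{x}{\alpha\wedge\theta}$ and $\gamma v=\grp{x}{\psi}$, then
\[
(\sem{\gamma}v)(w)=\bigwedge_{s\in T}\bigl([\psi[s/x]]\to[s\sfor t_w]\bigr)
=[\forall x\,(\psi\imp x\sfor t_w)]=[\gamma v\sfor t_w],
\]
where $x$ is chosen not free in $t_w$. The last step uses Member, Trans and
Least.
\end{proof}

An \emph{outsider} for a formula or sequent is a constant that does not occur in
it.

\begin{theorem}[Conservativity]\label{thm:cons}
Let $L$ be \FU{} or \NALu, let $\theta$ be a guarded formula of $L$, and let $E$
be an outsider for $\theta$. If \NALo{} derives $\theta$, or merely
$E\says\false\imp\theta$, then $L$ derives $\theta$.
\end{theorem}
\begin{proof}
Replace $E$ throughout the derivation by a fresh variable $z$. Let $v$ send $z$
to $e$ and every other individual variable to itself. Then
$\sem{z\says\false}v=1$, so $\sem{\theta}v=1$ by lemma~\ref{lem:sound}. The value
of $\theta$ does not depend on $v(z)$, so lemma~\ref{lem:truth} gives
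$[\theta]=1$.
\end{proof}

\section{Equivalence}

The lower and upper bounds now meet.

\begin{theorem}[Groups and Unit]\label{thm:main}
A delegation query is derivable in \NALi{} iff it is derivable in \NALu. If the
query is guarded, these are equivalent to derivability in \NALo. If it is
guarded and group-free, they are also equivalent to derivability in \FU.
\end{theorem}
\begin{proof}
Consider formulas $\psi$ with no restricted delegation and no $\SAYS$ inside a
group. The translation $(\cdot)^*$ fixes their terms. We claim that \NALi{}
derives $\psi\imp\psi^*$ if all occurrences of $\SAYS$ in $\psi$ are positive,
and $\psi^*\imp\psi$ if all are negative. The two claims are proved by
simultaneous induction. Atoms and delegations are unchanged. Connectives and
quantifiers are monotone, except that an antecedent exchanges the claims. The
case $\psi=\tau\says\chi$ arises only in the first claim. There, the induction
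hypothesis with Nec and K gives $\psi\imp\tau\says\chi^*$, and
theorem~\ref{thm:sim} gives $\tau\says\chi^*\imp\virt{\tau}\chi^*$.

Suppose that \NALu{} derives a delegation query $\Gamma\vdash\phi$. By
theorem~\ref{thm:sim}, \NALi{} derives $\Gamma^*\vdash\phi^*$. Now $\phi^*=\phi$,
and $\Gamma$ entails each formula of $\Gamma^*$ by the claim. So \NALi{} derives
$\Gamma\vdash\phi$. The converse is trivial. The other equivalences follow from
theorem~\ref{thm:cons} and the inclusions $\FU\subseteq\NALu\subseteq\NALo$.
\end{proof}

The polarity condition cannot be dropped. The sequent
$\neg Z,\ (B\says\neg Z)\imp Z\vdash Z$ is derivable with Unit and fails in the
model $K$. Nor can guards be dropped from the last assertion. \NALi{} derives
$\exists y\,\forall x\,(x\sfor y)$, but \FU{} does not: take two individuals,
and read $\sfor$ as identity, $\tau\says\phi$ as $\phi$, and $\tau.\sigma$ as
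$\tau$.

\begin{corollary}
Let $\Gamma\vdash A\sfor B$ be a guarded, group-free delegation query.
\begin{enumerate}
\item[(a)] Let $q$ be a nullary relation that does not occur in $\Gamma$. Then
\NALi{} derives $\Gamma,\,A\says q\vdash B\says q$ iff \FU{} derives
$\Gamma\vdash A\sfor B$.
\item[(b)] Let $E$ be an outsider for the query. Then \NALi{} derives
$\Gamma,\,E\says\false\vdash B\says\false$ iff \FU{} derives
$\Gamma\vdash B\says\false$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) From right to left, use theorem~\ref{thm:main} and Del. Conversely, replace
$q$ by a propositional variable and generalize. By \eqref{eq:def1}, \NALo{}
derives $\Gamma\vdash A\sfor B$, and theorem~\ref{thm:cons} applies.

(b) From left to right is theorem~\ref{thm:cons}. Conversely, $B\says\false$
gives $E\sfor B$ by Hand-off. By theorem~\ref{thm:main}, \NALi{} derives
$\Gamma\vdash E\sfor B$. Now use Del.
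\end{proof}

Without any polarity condition, the simulation is still exact on guarded
formulas.

\begin{theorem}
A guarded formula $\theta$ is derivable in \NALo{} iff the first-order,
$\SAYS$-free formula $\theta^*$ is derivable in \NALi.
\end{theorem}
\begin{proof}
From left to right, combine theorems~\ref{thm:cons} and~\ref{thm:sim}.
Conversely, use the model for $L=\NALu$. Every view is the view of an
individual, so lemma~\ref{lem:views}(d) says that $\virt{\tau}\phi$ and
$\tau\says\phi$ have the same value. By induction, $(\cdot)^*$ preserves the
values of all terms and formulas. If \NALi{} derives $\theta^*$, then
lemmas~\ref{lem:sound} and~\ref{lem:truth} give $[\theta]=1$.
\end{proof}

\section{Noninterference}

Call a system \emph{noninterfering} if, for every guarded $\theta$, every
outsider $E$ for $\theta$, and every formula $\psi$, derivability of
$E\says\psi\imp\theta$ implies derivability of $\theta$. Here $\theta$ typically
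states that a policy entails an access, and $\psi$ is whatever an attacker
chooses to sign. This is a basic case of the property studied by Garg and
Pfenning~\cite{GP06}.

\begin{theorem}\label{thm:ni}
\NALo{} and \NALu{} are noninterfering, and \NALi{} is not. Every noninterfering
extension of \NALi{} derives
\begin{equation}\label{eq:fallible}
\neg Z\wedge B\says Z\imp B\says\false
\end{equation}
for every name $B$ and nullary relation $Z$.
\end{theorem}
\begin{proof}
Since $E\says\false$ implies $E\says\psi$, the positive claims follow from
theorem~\ref{thm:cons}. By example~\ref{ex:stale} and Del, \NALi{} derives the
guarded formula \eqref{eq:fallible} from $E\says\false$. So a noninterfering
extension derives it outright. \NALi{} itself does not, because it fails in $K$.
\end{proof}

A logic in which principals can be mistaken without being compromised, and in
which outsiders are powerless, must therefore give up some rule of \NALi. The
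trouble is that principals may disagree about who belongs to a group, yet the
rules treat a group term as one fixed principal. Such non-rigid designators are
known to need care in epistemic logic~\cite{OAR20,BS23}.

One remedy is to let groups be abbreviations, in the manner of Quine's virtual
classes~\cite{Quine63}. Allow groups only as arguments of $\SAYS$ and $\sfor$, as
in guarded formulas. For a name $\nu$, let $\ub(\nu,y)$ be $\nu\sfor y$. Let
$\ub(\grp{x}{\phi},y)$ be $\forall x\,(\phi\imp x\sfor y)$. Whenever a group is
involved, define, with $y$ fresh,
\begin{align*}
\gamma\says\phi\ &:=\ \forall y\,(\ub(\gamma,y)\imp y\says\phi),\\
\gamma\sfor\gamma'\ &:=\ \forall y\,(\ub(\gamma',y)\imp\ub(\gamma,y)).
\end{align*}
For names, \F{} already proves these as equivalences. Under this reading, groups
no longer instantiate quantifiers, and 4, C4 and Hand-off are assumed only for
names.

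\begin{theorem}\label{thm:repair}
Read groups as abbreviations in \F.
\begin{enumerate}
\item[(a)] Nec, K, Refl, Trans, Del and Least hold for names and groups alike,
and Member holds when the member is a name. For a name $B$ not containing $x$,
\F{} derives
\[ B\says(\grp{x}{\phi}\sfor B)\imp(\grp{x}{B\says\phi}\sfor B). \]
\item[(b)] \F{} is noninterfering, including for guarded formulas with groups.
It derives neither Unit nor \eqref{eq:fallible}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The listed principles follow on unfolding the definitions. The displayed
premise is equivalent to $B\says\forall x\,(\phi\imp x\sfor B)$. If also
$B\says\phi$, then $B\says(x\sfor B)$ by Nec and K, so $x\sfor B$ by Hand-off.

(b) Unit and \eqref{eq:fallible} fail in $K$. For noninterference, we interpret
inside \F{} a domain with one extra, compromised individual. We may assume that
derivations contain no restricted delegation, since replacing it by delegation
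preserves the axioms and leaves guarded formulas unchanged.

Given a set $X$ of variables, call a name \emph{outside} if it contains a
variable of $X$. Define $\phi^X$ to commute with the propositional connectives
and to fix atoms and delegations that have no outside name. In the other cases:
\begin{itemize}
\item $r(\vec\tau)^X$ is $\false$.
\item $(\sigma=\tau)^X$ is $\true$ if both names are outside, and $\false$ if
just one is.
\item $(\sigma\sfor\tau)^X$ is $\true$ if $\tau$ is outside, and
$\tau\says\false$ if just $\sigma$ is.
\item $(\tau\says\phi)^X$ is $\true$ if $\tau$ is outside, and $\tau\says\phi^X$
otherwise.
\item $(\forall x\,\phi)^X$ is
$(\forall x\,\phi^{X\setminus\{x\}})\wedge\phi^{X\cup\{x\}}$, and dually for
$\exists$.
\end{itemize}
We show by induction on derivations that $\vdash\phi$ implies $\vdash\phi^X$ for
every $X$. The quantifier axioms are preserved because $(\phi[\tau/x])^X$ is
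$\phi^{X\cup\{x\}}$ if $\tau$ is outside, and $\phi^{X\setminus\{x\}}[\tau/x]$
otherwise. The quantifier rules use the induction hypothesis at
$X\setminus\{x\}$ and at $X\cup\{x\}$. Propositional reasoning and Nec are
preserved. Every other axiom becomes an instance of itself, or acquires a
$\false$ premise or a $\true$ conclusion, except in four cases:
\begin{itemize}
\item Trans with $\tau$ outside and $\rho$ not. The second premise becomes
$\rho\says\false$, which either is the conclusion or implies it by Hand-off.
\item Trans with just $\sigma$ outside. This follows from Del for $\false$.
\item Del with just $\sigma$ outside. This follows from
$\tau\says\false\imp\tau\says\phi^X$.
\item Hand-off with just $\sigma$ outside. This is C4 for $\false$.
\end{itemize}

Next, let $\theta$ be an unfolded guarded formula with no free variable in $X$.
Then $\vdash\theta^X\eqv\theta$, by induction, because the extra conjunct or
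disjunct at each quantifier is trivial. At a guarded quantifier, including the
one in $\ub(\grp{x}{\alpha\wedge\theta'},y)$, the guard becomes $\false$. At a
quantifier $\forall y$ introduced by unfolding, the conclusion $y\says\phi$ or
$\ub(\gamma,y)$ becomes derivable once $y$ is outside.

Finally, suppose $\vdash E\says\psi\imp\theta$. Then
$\vdash z\says\false\imp\theta$ for a fresh variable $z$. Taking $X=\{z\}$ gives
$\vdash\true\imp\theta^X$, and hence $\vdash\theta$.
\end{proof}

The formula in (a) replaces Hand-off to a group. When $B$ delegates to a group,
authority passes to those whom $B$ believes to be members.

\section{Length of Proofs}
\label{sec:length}

We traded Unit for groups by an explicit translation, but the opposite trade
went through an impredicative model. No elementary argument can replace it. Let
$\mathrm Z_2$ be second-order arithmetic~\cite{Simpson09}. Fix the signature
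$0,S,+,\times$ with two more unary functions $a,c$ and a unary relation $N$. Let
$\Pi$ be the arithmetical sentence stating that, over this signature, every
guarded, group-free delegation query derivable in \NALi{} is derivable in \FU.
By theorem~\ref{thm:main}, $\Pi$ is true.

\begin{theorem}\label{thm:length}
$\Pi$ is not provable in $\mathrm Z_2$, even with all true $\Pi^0_1$ sentences
added. Hence no provably recursive function of $\mathrm Z_2$ bounds the size of
the shortest \FU{} derivation of such a query in terms of the size of a \NALi{}
derivation.
\end{theorem}

The argument has the same outline as classical speed-up results for
higher-order logic, such as Statman's~\cite{Statman78}. The step specific to NAL
is that groups provide comprehension.

\begin{proof}
Let $Q_2$ be the classical two-sorted theory with full comprehension and six
number axioms: $S$ is injective, $0$ is not a successor, and the four recursion
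equations for $+$ and $\times$. Call a sentence \emph{Diophantine} if it has the
form $\exists\vec n\,(s=t)$. Relativizing numbers to the intersection of all
inductive sets interprets $\mathrm Z_2$ in $Q_2$. So every Diophantine theorem of
$\mathrm Z_2$ is a theorem of $Q_2$.

Let $\Delta$ consist of $N(0)$, closure of $N$ under $S$, $+$ and $\times$, the
six number axioms relativized to $N$, and
\[
\forall m\,\Bigl(N(m)\imp\forall n\,\bigl(N(n)\imp
 ((a(m)\sfor c(n))\eqv\neg\, m=n)\bigr)\Bigr).
\]
Write the formulas of $Q_2$ using $\neg,\wedge,\imp,\forall$. Define $\psi^\circ$
by relativizing number quantifiers to $N$, treating set variables as unrestricted
individual variables, and putting
\[
(s=t)^\circ=\neg\neg\,s=t,\qquad
(t\in Y)^\circ=\neg\forall n\,\bigl(N(n)\imp n=t\imp Y\sfor c(n)\bigr).
\]
Each $\psi^\circ$ is stable under double negation and respects equality in its
free number variables. As with any negative translation, $\Delta$ therefore
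yields the translations of classical logic and of the number axioms, with free
number variables assumed to lie in $N$. For comprehension on $\psi(m)$, take
\[
G=\grp{z}{\exists m\,(N(m)\wedge\psi^\circ(m)\wedge z\sfor a(m))}.
\]
Assume $\Delta$ and $N(n)$. By Member, Least, Refl and Trans, $G\sfor c(n)$ is
equivalent to $\forall m\,(N(m)\wedge\psi^\circ(m)\imp a(m)\sfor c(n))$, and
hence to $\neg\psi^\circ(n)$. So for $k$ in $N$, the formula $(k\in G)^\circ$ is
equivalent to $\neg\neg\psi^\circ(k)$, and hence to $\psi^\circ(k)$. Thus $G$
witnesses the translated comprehension axiom. It follows that if $\mathrm Z_2$
proves a Diophantine sentence $\delta$, then \NALi{} derives
$\Delta\vdash\delta^\circ$. That sequent is a guarded, group-free delegation
query.

Suppose instead that \FU{} derives $\Delta\vdash\delta^\circ$. Interpret the
derivation in arithmetic. Read $N$ and restricted delegation as true,
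$\tau\says\phi$ as $\phi$, and $\tau.\sigma$ as $\tau$. Put $a(n)=2n$ and
$c(n)=2n+1$. Let $x\sfor y$ mean that $x=y$, or that $x=2m$ and $y=2n+1$ for some
$m\ne n$. All axioms of \FU{} and of $\Delta$ become theorems of
$\mathrm I\Sigma_1$. So $\mathrm I\Sigma_1$ proves $\delta$.

Both proof transformations are primitive recursive and verifiable in Peano
arithmetic (PA). We use two standard facts~\cite{HP93}. Every $\Sigma^0_1$
sentence is equivalent in PA to a Diophantine one. For each sentence $\delta$,
PA proves that if $\delta$ is provable in $\mathrm I\Sigma_1$ then $\delta$
holds. So, for each Diophantine $\delta$,
\[ \mathrm{PA}+\Pi\ \vdash\ \mathrm{Prov}_{\mathrm Z_2}(\delta)\imp\delta. \]
Suppose $\mathrm Z_2+\pi$ proves $\Pi$, where $\pi$ is a true $\Pi^0_1$ sentence.
Choose $\delta$ equivalent to $\neg\pi$. Then $\mathrm Z_2+\pi$ proves
$\neg\mathrm{Prov}_{\mathrm Z_2}(\neg\pi)$, which is its own consistency. This
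contradicts G\"odel's second incompleteness theorem.

Finally, suppose a provably recursive $h$ were a bound. Consider the sentence
``whenever such a query has a \NALi{} derivation of size $n$ and the computation
of $h(n)$ halts with output $k$, the query has an \FU{} derivation of size at
most $k$.'' It would be a true $\Pi^0_1$ sentence that implies $\Pi$ in
$\mathrm Z_2$.
\end{proof}

Theorem~\ref{thm:main} does not cover hypotheses in which $\SAYS$ occurs
negatively. There \NALi{} is strictly weaker than \NALu, and we do not know a
natural group-free axiomatization of its guarded, group-free consequences.

\end{document}
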